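# Executing a Policy Faster than It Was Learned: Sharp Bounds for Action Persistence in Controlled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learned with actions held for a time $h$ can be deployed with a shorter step $h'$. Metelli et al. (2020) observed that this may improve performance and asked which properties of the environment justify it. We show that nondegenerate noise makes it safe. For uniformly elliptic diffusions with Lipschitz data, with control in both drift and volatility, every policy that is greedy at step $h$ is $O(\sqrt h)$-optimal at every step $h'\le h$. No continuity of the policy, margin condition or regularization is needed. If the Q-function is estimated with error $\varepsilon$, the worst-case loss is $\Theta(\min\{1,\sqrt h+\varepsilon/h\})$ for each such $h'$. The upper bounds follow from a performance difference formula across frequencies, which rests on regularity estimates for the persistent Bellman equation that are uniform in $h$. Without noise, faster execution can lose a constant however small $h$ is.

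## 1 Introduction

A Reinforcement Learning (RL) agent that controls a continuous-time system learns its value function at one time step and may execute its policy at another. Long steps make learning easier, because the values of two actions held for a time $h$ differ only by $O(h)$ (Baird, 1994; Tallec et al., 2019). Short steps let the agent react sooner.

Metelli et al. (2020) studied this trade-off through *action persistence*, the repetition of each action for $k$ base steps. They also found that the two steps need not agree. In their Cartpole experiment, the policy learned at $k=8$ earns about $10$ at persistence $8$ and about $284$ at persistence $1$. They left open which regularity conditions lie behind this, and how to certify such a deployment. We therefore ask: *when can a policy learned at one frequency be trusted at a higher one, and at what cost?*

Bounds on the optimal value do not settle this question. A greedy policy responds to differences of order $h$ in the Q-function, while persistence can shift that function by order $\sqrt h$. Greedy policies are also discontinuous. When the action affects the volatility, the closed-loop diffusion coefficient is merely measurable, and such equations may have several weak solutions (Nadirashvili, 1997).

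Our main result is that the loss of any controller equals the accumulated advantage deficit *of the slow problem*, up to an error that is negligible once the loss is much larger than $\sqrt h$ (Section 3). We use it to determine the worst-case loss of a learned greedy policy, up to constants, for every learning step and every shorter execution step (Section 4). We then show what fails and what survives without noise (Section 5). Earlier work and remaining questions are discussed in Sections 6 and 7. Appendix A contains the proofs.

## 2 Preliminaries

**Notation.** We write $B_\rho(x)$ for the open ball in $\mathbb R^d$, $B_\rho=B_\rho(0)$, $\langle y\rangle=1+|y|$ and $m=d+2$. Let $\omega$ be the probability density proportional to $(1+|y|^2)^{-m/2}$, and let $\omega_\ell=\ell^{-d}\omega(\cdot/\ell)$. Throughout, $0<h\le1$. Positive constants $C,c$ and the constants in $O(\cdot)$ depend only on $d$ and on the numbers $\Lambda,\lambda$ below.

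**Controlled Diffusions.** The action space $\mathcal A$ is a compact metric space, possibly finite. A control is a progressively measurable $\mathcal A$-valued process $(A_t)$. The state and the return are
$$dX_t=b(X_t,A_t)\,dt+\sigma(X_t,A_t)\,dW_t,\qquad J(x)=\mathbb E_x\int_0^\infty e^{-\lambda t}r(X_t,A_t)\,dt,$$
where $\lambda>0$. The supremum of $J(x)$ over controls is $V^*(x)$. Put $\Sigma=\sigma\sigma^\top$ and
$$L^aw=\tfrac12\operatorname{tr}\big(\Sigma(\cdot,a)D^2w\big)+b(\cdot,a)\cdot\nabla w-\lambda w .$$

**Assumption 2.1 (Lipschitz data).** The functions $b,\sigma,r$ are continuous and $\Lambda$-Lipschitz in $x$, and $|b|,|r|\le\Lambda$, where $\Lambda\ge1$.

**Assumption 2.2 (Nondegenerate noise).** For all $x,a$, we have $\Lambda^{-1}I\preceq\Sigma(x,a)\preceq\Lambda I$.

Both assumptions are in force except in Section 5. The discount rate $\lambda$ is not required to be large.

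**Persistent MDPs.** Holding action $a$ for a time $t$ defines the operator
$$T^a_t\varphi(x)=\mathbb E_x\Big[\int_0^te^{-\lambda s}r(X_s,a)\,ds+e^{-\lambda t}\varphi(X_t)\Big].$$
If the base MDP samples the system every $\Delta t_0$, the $k$-persistent MDP $\mathcal M_k$ of Metelli et al. (2020) has step $h=k\Delta t_0$. Its optimal value functions are bounded and continuous, and satisfy
$$Q_h^*(x,a)=T_h^aV_h^*(x),\qquad V_h^*(x)=\max_aQ_h^*(x,a).$$
For a Borel policy $\pi$, let $V^\pi_{h'}$ be its return when it is queried every $h'$ time units. The *gap* is the rescaled advantage deficit
$$g_h(x,a)=\frac{V_h^*(x)-Q_h^*(x,a)}{h}\ge0 .$$

## 3 Bounding the Loss across Frequencies

### 3.1 A Performance Difference Formula

The usual performance difference lemma expresses the loss of a policy through the gaps of the MDP in which it runs. The next theorem allows the gaps to come from a slower MDP.

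**Theorem 3.1.** *There is $\alpha\in(0,1)$, depending only on $d$ and $\Lambda$, with the following property. Let $\tau$ be a deterministic Borel function with $(t-h)^+\le\tau(t)\le t$. Let $(A_t)$ be any control such that $A_t$ is $\mathcal F_{\tau(t)}$-measurable. For $x\in\mathbb R^d$, put*
$$\mathcal R=V^*(x)-J(x),\qquad \mathcal G=\mathbb E_x\int_0^\infty e^{-\lambda t}g_h(X_{\tau(t)},A_t)\,dt .$$
*Then*
$$|\mathcal R-\mathcal G|\le C\,h^{\alpha/2}\big(\mathcal R+\sqrt h\big)^{1-\alpha}.$$
*In particular, $\mathcal R\le2\mathcal G+C\sqrt h$.*

Here $\tau(t)$ is the time of the latest observation on which $A_t$ is based. Every control qualifies with $\tau(t)=t$. Other choices describe faster sampling, irregular sampling and short delays. A greedy policy has $\mathcal G=0$, which gives the guarantee we sought.

**Corollary 3.2 (Learn in $\mathcal M_k$, execute in $\mathcal M_{k'}$).** *If $\pi$ is any Borel policy that is greedy for $Q_h^*$, then*
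$$\sup_{0<h'\le h}\|V^*-V^\pi_{h'}\|_\infty\le C\sqrt h .$$

Ties may be broken arbitrarily, and $C$ does not depend on the action space. The exponent $\alpha$ may be small, but it does not enter the rate. Section 4 shows that $\sqrt h$ cannot be improved, whichever $h'\le h$ is used.

### 3.2 Regularity of the Persistent Problem

The proof has two main ingredients. The first says that $V_h^*$, although it has kinks, behaves like a $C^{2,\alpha}$ function at all scales above $\sqrt h$.

**Theorem 3.3.** *For every $x$ there is a quadratic polynomial $q_x$, with coefficients bounded by $C$, such that*
$$|V_h^*(x+y)-q_x(y)|\le C(|y|+\sqrt h)^{2+\alpha},\qquad y\in B_1 .$$

Combined with the value bound contained in Corollary 3.2, this justifies the small-step limit on which advantage updating relies.

**Corollary 3.4.** *The function $V^*$ is of class $C^{2,\alpha}$, and*
$$\sup_{x,a}\big|g_h(x,a)+L^aV^*(x)+r(x,a)\big|\le Ch^{\alpha/(4+2\alpha)}.$$

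A pointwise estimate of this kind only bounds the loss by a small power of $h$. The sharp rate comes from the second ingredient, which bounds the oscillation of the gap of an action by the local average *of that same gap*.

**Theorem 3.5.** *There is a constant $K_0$ with the following property. Let $\ell=K\sqrt h$, where $K\ge K_0$ is an integer, and let $\bar g(\cdot,a)=\omega_\ell*g_h(\cdot,a)$. Then, for all $x,y,a$,*
$$|g_h(y,a)-g_h(x,a)|\le CK^{-\alpha}\big(\bar g(x,a)+\ell\big)\Big\langle\frac{y-x}{\sqrt h}\Big\rangle^{m}.$$

Along any controlled process, $\bar g$ accumulates to at most $2\mathcal R+O(\ell)$. Changing the frequency therefore costs a small fraction of the loss itself plus $O(\ell)$, and that fraction can be absorbed.

## 4 Persistence Selection

In batch RL only an estimate $\widehat Q$ of $Q_h^*$ is available, and its error is usually controlled in an integral norm. Let $\widehat Q$ be Borel in $x$ and continuous in $a$. We say that it has *error at most $\varepsilon$* if
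$$\sup_z\Big\|\max_a|\widehat Q-Q_h^*|(\cdot,a)\Big\|_{L^d(B_1(z))}\le\varepsilon .$$

**Theorem 4.1.** *If $\widehat Q$ has error at most $\varepsilon$ and the Borel policy $\pi$ is greedy for $\widehat Q$, then for all $h'\le h$,*
$$\|V^*-V^\pi_{h'}\|_\infty\le C\min\Big\{1,\ \sqrt h+\frac\varepsilon h\Big\}.$$
*Conversely, let $h\le1/\lambda$ and $\varepsilon\ge0$. There are a two-action system satisfying both assumptions and an estimate with error at most $\varepsilon$ whose greedy policy loses at least $c\min\{1,\sqrt h+\varepsilon/h\}$, from every state and for every $h'$.*

The term $\sqrt h$ is the price of learning from persistent actions. The term $\varepsilon/h$ is the price of having to distinguish their values. If the attainable error $\varepsilon$ is small and does not depend on $h$, the best worst-case learning step for a greedy policy is
$$h\asymp\varepsilon^{2/3},\qquad\text{with loss }\asymp\varepsilon^{1/3}.$$
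If the error depends on $h$, one minimizes $\sqrt h+\varepsilon(h)/h$ instead. In both cases the execution step drops out. At the level of worst-case rates, the joint choice of $(k,k')$ raised by Metelli et al. (2020) reduces, for $k'\le k$, to the choice of $k$.

## 5 Systems without Noise

We now drop Assumption 2.2 and take $\sigma=0$.

**Theorem 5.1.**

*(a) For every $h<(\log2)/\lambda$ there is a one-dimensional system satisfying Assumption 2.1, with $\Lambda$ independent of $h$, such that $\|V^*-V_h^*\|_\infty\le h/(2\lambda)$, while every policy $\pi$ greedy for $Q_h^*$ satisfies*
$$V^*(0)-V^\pi_{h'}(0)\ge\frac1{8\lambda^2}\qquad\text{for all }h'\le h/4 .$$

*(b) Suppose that Assumption 2.1 holds, that $\nabla_xb$ and $\nabla_xr$ are $\Lambda$-Lipschitz in $x$, and that $\lambda>2\Lambda$. Then every policy $\pi$ greedy for $Q_h^*$ satisfies $\|V^*-V^\pi_{h'}\|_\infty\le Ch$ for all $h'\le h$.*

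*(c) Consider the system $\dot x=a\in\{-1,1\}$ with $r=-\cos x$. For all $h$ and $\varepsilon>0$ there is $\widehat Q$ with $\|\widehat Q-Q_h^*\|_\infty\le\varepsilon$ whose greedy policy satisfies*
$$\liminf_{h'\to0}\big(V^*(0)-V^\pi_{h'}(0)\big)\ge\frac1{\lambda(1+\lambda^2)} .$$

Part (a) shows that a small loss from persistence says nothing by itself about faster execution. Part (b) shows that smoothness can replace noise when the Q-function is exact. By part (c), an arbitrarily small estimation error can destroy that protection.

## 6 Related Works

**Action Persistence.** The Lipschitz bound of Metelli et al. (2020) compares a fixed policy at persistences $1$ and $k$. It requires a Lipschitz policy, which excludes typical greedy policies. Sabbioni et al. (2023) learn the values of several persistences together. The rescaled advantage appears in Baird (1994), Tallec et al. (2019) and Jia and Zhou (2023).

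**Time Discretization.** Krylov (1999) bounded $V^*-V_h^*$ by $Ch^{1/6}$, and Jakobsen, Picarelli and Reisinger (2019) by $Ch^{1/4}$. Both allow degenerate noise, and both concern $h'=h$. For additive noise and bounded measurable drift, Bencheikh and Jourdain (2022) prove weak order $1/2$ for the Euler scheme. Their result does not cover a volatility that switches with the action.

**Changing the Frequency.** The closest work we know is Pham, Zhang and Zhu (2026). They study the passage from entropy-regularized discrete-time RL to continuous-time control, and give examples of discontinuous and unstable unregularized feedback. Zhu (2026) and Yao et al. (2026) design continuous-time learning methods and test them at different deployment frequencies. We know of no earlier sharp guarantee for running an unregularized greedy policy faster when the volatility is controlled.

**Regularity Theory.** Theorem 3.3 adapts the perturbation method of Caffarelli (1989), stopped at a microscopic scale as in Avellaneda and Lin (1987). Kuo and Trudinger (2002) obtained Schauder estimates for lattice operators. We also use reflection coupling (Lindvall and Rogers, 1986), the limit argument of Barles and Souganidis (1991), and Krylov's idea of mollifying the discrete value function. To our knowledge, Theorem 3.5 and its use in Theorem 3.1 are new.

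## 7 Open Questions

**Partially Noisy Systems.** Mechanical systems often have noise in only some coordinates. They fall between Corollary 3.2 and Theorem 5.1(b). Our results also do not treat terminal boundaries, so they do not apply to Cartpole itself.

**Strict Improvement.** We prove that faster execution is safe. It need not be strictly better, since the policies in the lower bound of Theorem 4.1 are constant. We do not characterize when it is better, nor determine the sharp rate for elliptic systems with smoother data.

## 8 Discussion and Conclusions

With nondegenerate noise, the learning frequency can be chosen for statistical reasons alone. The greedy policy can then be run at any higher frequency with the same worst-case guarantee, of order $\sqrt h+\varepsilon/h$. In deterministic systems, the execution frequency can instead decide whether the policy works at all.

## References

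- Avellaneda, M. and Lin, F.-H. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 1987.
- Baird, L. Reinforcement learning in continuous time: advantage updating. *IEEE ICNN*, 1994.
- Barles, G. and Souganidis, P. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, 1991.
- Bencheikh, O. and Jourdain, B. Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM J. Numer. Anal.*, 2022.
- Caffarelli, L. Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.*, 1989.
- Caffarelli, L. and Cabré, X. *Fully Nonlinear Elliptic Equations*. AMS, 1995.
- Friedman, A. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.
- Jakobsen, E., Picarelli, A. and Reisinger, C. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. arXiv:1901.01193, 2019.
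- Jia, Y. and Zhou, X. Y. q-Learning in continuous time. *JMLR*, 2023.
- Konakov, V., Kozhina, A. and Menozzi, S. Stability of densities for perturbed diffusions and Markov chains. *ESAIM Probab. Stat.*, 2017.
- Krylov, N. V. *Controlled Diffusion Processes*. Springer, 1980.
- Krylov, N. V. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. *Electron. J. Probab.*, 1999.
- Kuo, H.-J. and Trudinger, N. Schauder estimates for fully nonlinear elliptic difference operators. *Proc. Roy. Soc. Edinburgh A*, 2002.
- Lindvall, T. and Rogers, L. C. G. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 1986.
- Metelli, A. M., Mazzolini, F., Bisi, L., Sabbioni, L. and Restelli, M. Control frequency adaptation via action persistence in batch reinforcement learning. *ICML*, 2020.
- Nadirashvili, N. Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa*, 1997.
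- Pham, H., Zhang, Y. P. and Zhu, Y. Discretization error from regularized reinforcement learning to continuous-time stochastic control. arXiv:2604.21179, 2026.
- Sabbioni, L., Al Daire, L., Bisi, L., Metelli, A. M. and Restelli, M. Simultaneously updating all persistence values in reinforcement learning. *AAAI*, 2023.
- Tallec, C., Blier, L. and Ollivier, Y. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.
- Yao, C., Zhang, Y. P., Yang, L. and Zhu, Y. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
- Zhu, Y. PhiBE-Q-learning: bridging off-policy reinforcement learning and continuous-time control. arXiv:2606.21925, 2026.

## Index of the Appendix

- A.1 states the three published estimates we use.
- A.2 proves regularity for Bellman equations with Gaussian kernels.
- A.3–A.5 prove the results of Sections 3–5.

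## A Proofs and Derivations

### A.1 Published Estimates

**(E1) Evans–Krylov theorem** (Caffarelli and Cabré, 1995, Theorem 6.6). Let $F$ be convex and uniformly elliptic. A bounded viscosity solution of $F(D^2v)=0$ in $B_1$ satisfies
$$\|v\|_{C^{2,\bar\alpha}(\overline B_{1/2})}\le C\big(\|v\|_\infty+|F(0)|\big).$$
Here $\bar\alpha\in(0,1)$ and $C$ depend only on the dimension and the ellipticity constants. We set $\alpha=\bar\alpha/2$.

**(E2) Parametrix estimate** (Friedman, 1964, Chapter 1; Konakov et al., 2017). For a fixed action $a$ and $t\le1$, the transition density from $x$ to $y$ differs from the $N(x,t\Sigma(x,a))$ density by at most
$$C\sqrt t\;t^{-d/2}e^{-|y-x|^2/(Ct)} .$$

**(E3) Krylov's estimate** (Krylov, 1980, Section 2.2). Under any control, if $S$ is the exit time from a unit ball $B$ and $\varphi\ge0$ is Borel, then $\mathbb E\int_0^S\varphi(X_t)\,dt\le C\|\varphi\|_{L^d(B)}$.

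### A.2 Gaussian Schemes

Let $(\Sigma_i)$ be any family of matrices with $\Lambda^{-1}I\preceq\Sigma_i\preceq\Lambda I$. Let $\Gamma^i$ denote convolution with $N(0,h\Sigma_i)$. A continuous function $u$ on $\mathbb R^d$ *solves the scheme on $D$*, with step $h$ and rewards $f_i$, if
$$u=\sup_i\{\Gamma^iu+hf_i\}\quad\text{on }D .$$
The rewards need not be uniformly bounded. This matters in the proof of Theorem 3.5.

**Lemma A.1.** *There is $C_0$ such that every $\epsilon>0$ admits $\eta\in(0,1/2)$ with the following property. Suppose that $h\le\eta$, that $|u(y)|\le\langle y\rangle^m$, and that $u$ solves the scheme on $B_2$ with*
$$|f_i-\kappa_i|\le\eta(1+|\kappa_i|)\quad\text{on }B_2$$
*for some constants $\kappa_i$. Then there is a quadratic polynomial $q$, with coefficients bounded by $C_0$, such that*
$$|u-q|(y)\le C_0\big(|y|^{2+\bar\alpha}+|y|^m\big)+\epsilon\quad\text{on }\mathbb R^d .$$

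*Proof.* Consider any sequence of such data with $\eta\to0$. It suffices to prove the conclusion along a subsequence, with a fixed $C_0$ and an error tending to zero.

*Step 1: normalization.* Let $\varphi$ be a fixed quadratic polynomial. Suppose that a point $y\in B_1$ maximizes $u-\varphi$ over a ball of fixed radius centered at $y$. The Gaussian tails outside that ball contribute $o(h)$, so uniformly in $i$,
$$h^{-1}(\Gamma^iu-u)(y)\le\tfrac12\operatorname{tr}(\Sigma_iD^2\varphi)+o(1).\tag{1}$$
The reverse inequality holds at a minimum.

The maximum of $u-2^{m+4}|y|^2$ and the minimum of $u+2^{m+4}|y|^2$ over $\overline B_1$ are attained in $B_{1/2}$. By (1), $\sup_if_i\ge-C$ at the first point and $\sup_if_i\le C$ at the second. Hence $\kappa=\sup_i\kappa_i$ satisfies $|\kappa|\le C$.

Put $c_i=\kappa-\kappa_i\ge0$. Then $|f_i-\kappa+c_i|\le\eta(C+c_i)$. Thus $u_1=u/(1-\eta)$ and $u_2=u/(1+\eta)$ satisfy, on $B_2$,
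$$\begin{aligned}u_1&\le\sup_i\{\Gamma^iu_1-hc_i\}+h(\kappa+C\eta),\\ u_2&\ge\sup_i\{\Gamma^iu_2-hc_i\}+h(\kappa-C\eta).\end{aligned}\tag{2}$$
These suprema may be restricted to a countable dense set of pairs $(\Sigma_i,c_i)$, so near-maximizers can be chosen measurably.

*Step 2: equicontinuity.* Fix $y,y'\in\overline B_1$ and $t\in(0,1]$. We construct chains $Y_j,Y_j'$ starting at $y,y'$. At each step, choose an index $i$ that attains the first supremum in (2) at $Y_j$ to within $h\eta$. Use this index for both chains.

Split each Gaussian increment into a part with covariance $h(\Sigma_i-\Lambda^{-1}I)$ and an independent increment of a Brownian motion with covariance $\Lambda^{-1}I$. The chains share the first part. Their Brownian motions, started at $y$ and $y'$, are mirror images until they meet and coincide afterwards. The probability that they have not met by time $t$ is at most $C|y-y'|/\sqrt t$.

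Let $S$ be the minimum of $\lceil t/h\rceil$ and the first step at which either chain leaves $B_2$. By (2), the process $u_1(Y_j)-u_2(Y_j')+C\eta hj$ is a submartingale up to $S$, since the terms $c_i$ cancel. Martingale maximal inequalities bound the $2m$-th moments of $Y_S$ and $Y'_S$ by $C$, and give
$$\mathbb P(Y_S\ne Y_S')\le C\big(t+h+|y-y'|/\sqrt t\big).$$
Optional stopping, Cauchy–Schwarz and symmetry now yield
$$|u(y)-u(y')|\le C\eta+C\big(t+h+|y-y'|/\sqrt t\big)^{1/2}.$$
The sequence is therefore asymptotically equicontinuous. A subsequence converges uniformly on $\overline B_1$ to a continuous function $v$.

*Step 3: the limit.* The operators $Z\mapsto\kappa+\sup_i\{\frac12\operatorname{tr}(\Sigma_iZ)-c_i\}$ are convex, uniformly elliptic, equi-Lipschitz and bounded at $Z=0$. A subsequence converges locally uniformly to an operator $F$ with the same properties.

If $v-\varphi$ has a strict local extremum in $B_1$, then $u_1-\varphi$ and $u_2-\varphi$ have extrema nearby. Applying (1) and (2) there shows that $F(D^2v)=0$ in the viscosity sense.

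Let $q$ be the second-order Taylor polynomial of $v$ at $0$. By (E1), the claimed estimate holds on $B_{1/2}$. Outside this ball it follows from the growth bound on $u$. ∎

**Lemma A.2.** *Let $\Theta\ge1$. Suppose that $|u(y)|\le\Theta\langle y\rangle^m$ and that $u$ solves the scheme on $B_1$ with*
$$|f_i(y)-\kappa_i|\le\Theta(|y|+\sqrt h)(1+|\kappa_i|).$$
*Then there is a quadratic polynomial $q$, with coefficients bounded by $C_\Theta$, such that $|u-q|(y)\le C_\Theta(|y|+\sqrt h)^{2+\alpha}$ on $B_1$.*

*Proof.* Constants in this proof may depend on $\Theta$. Dividing by $\Theta$, we may assume $|u|\le\langle y\rangle^m$. Fix $\theta\in(0,1/2)$ with $C_0\theta^{\bar\alpha-\alpha}\le1/4$. Take $\eta$ from Lemma A.1 for $\epsilon=\theta^{2+\alpha}/2$. Put $\rho_j=\rho_0\theta^j$, where $\rho_0\le1/2$ is chosen below. Let $n$ be the first index with $h>\eta\rho_n^2$.

Starting from $q_0=0$, we construct quadratic polynomials $q_j$ for $j\le n$ such that
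$$u^{(j)}(y)=\theta^{-j(2+\alpha)}(u-q_j)(\rho_jy)\quad\text{satisfies}\quad|u^{(j)}(y)|\le\langle y\rangle^m .$$
They will have the form $q_{j+1}=q_j+\theta^{j(2+\alpha)}\tilde q_j(\cdot/\rho_j)$, where $\tilde q_j$ has coefficients bounded by $C_0$. In particular $\rho_0^2|D^2q_j|\le C$, with $C$ independent of $\rho_0$.

Suppose $q_j$ is given and $j<n$. Then $u^{(j)}$ solves the scheme on $B_2$ with step $h/\rho_j^2\le\eta$ and rewards
$$f_i^{(j)}(y)=\rho_0^2\theta^{-j\alpha}\Big(f_i(\rho_jy)+\tfrac12\operatorname{tr}(\Sigma_iD^2q_j)\Big).$$
Define $\kappa_i^{(j)}$ by the same formula with $\kappa_i$ in place of $f_i$. On $B_2$,
$$|f_i^{(j)}-\kappa_i^{(j)}|\le3\Theta\rho_j\big(C\theta^{-j\alpha}+|\kappa_i^{(j)}|\big)\le C\rho_0\big(1+|\kappa_i^{(j)}|\big).$$
Fix $\rho_0$ so that $C\rho_0\le\eta$. Lemma A.1 supplies $\tilde q_j$. Since $m\ge3$,
$$|u^{(j+1)}(y)|\le\tfrac14\big(|y|^{2+\bar\alpha}+|y|^m\big)+\tfrac12\le\langle y\rangle^m,$$
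which completes the induction.

Take $q=q_n$. For $|y|\le\rho_n$, the claim follows from the bound on $u^{(n)}$ and from $\rho_n\le C\sqrt h$. For $\rho_{j+1}<|y|\le\rho_j$ with $j<n$, we have
$$|u-q_n|(y)\le C\rho_j^{2+\alpha}+C\sum_{l\ge j}\rho_l^\alpha(\rho_l+|y|)^2\le C|y|^{2+\alpha}.$$
For $\rho_0<|y|<1$, it follows from boundedness. ∎

### A.3 Proofs of Section 3

Write $V=V_h^*$ and $g=g_h$, and recall that $|V|\le\Lambda/\lambda$. Let $M\ge1$ be the least number such that every $x$ admits a vector $p_x$ with $|p_x|\le M$ and
$$|V(y)-V(x)-p_x\cdot(y-x)|\le M(|y-x|^2+h)\quad\text{for all }y.\tag{3}$$
Taking $p_x=0$ shows that $M\le C/h$.

Let $\Gamma_t^{x,a}$ denote convolution with $N(0,t\Sigma(x,a))$. Define the gap with coefficients frozen at $x$ by
$$g^x(y,a)=\frac{(V-\Gamma_h^{x,a}V)(y)}h-\kappa(x,a),\qquad\kappa(x,a)=r(x,a)+b(x,a)\cdot p_x-\lambda V(x).$$

**Lemma A.3.** *For all $x,y,a$, we have $g(y,a)\le CM$ and*
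$$|g(y,a)-g^x(y,a)|\le CM(|y-x|+\sqrt h).$$

*Proof.* Put $\varphi(z)=V(z)-V(y)-p_y\cdot(z-y)$. Run the diffusion from $y$ with action $a$. By (3) and (E2),
$$\mathbb E\varphi(X_h)=\Gamma_h^{y,a}\varphi(y)+O(Mh^{3/2}),\qquad\Gamma_h^{y,a}\varphi(y)=O(Mh).$$
Moreover, $\mathbb E(X_h-y)=hb(y,a)+O(h^{3/2})$, and the expected reward is $hr(y,a)+O(h^{3/2})$. Expanding the discount factor gives $g(y,a)=g^y(y,a)+O(M\sqrt h)$. This proves the first claim.

Differentiating the Gaussian density in its covariance and using (3), we obtain
$$|(\Gamma_h^{x,a}-\Gamma_h^{y,a})V(y)|=|(\Gamma_h^{x,a}-\Gamma_h^{y,a})\varphi(y)|\le CMh|x-y|.$$
Finally, let $\rho=|x-y|+\sqrt h$. The affine approximations at $x$ and $y$ differ by at most $CM\rho^2$ on $B_\rho(x)$, so $|p_x-p_y|\le CM\rho$. By (3) and boundedness, $|V(x)-V(y)|\le CM\rho$. Hence $|\kappa(x,a)-\kappa(y,a)|\le CM\rho$. ∎

**Proof of Theorem 3.3.** Since $\min_ag(y,a)=0$, the function $V$ solves the scheme with kernels $\Gamma_h^{x,a}$ and rewards $\kappa(x,a)+(g^x-g)(\cdot,a)$. By Lemma A.3, we may apply Lemma A.2 to $V(x+\cdot)/M$ with $\Theta\le C$. It gives quadratic polynomials $q_x$, with coefficients bounded by $CM$, such that
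$$|V(x+y)-q_x(y)|\le CM(|y|+\sqrt h)^{2+\alpha},\qquad y\in B_1.\tag{4}$$

It remains to show that $M\le C$. Let $\rho\in[\sqrt h,1]$ and $E=\rho^{-2}+M\rho^\alpha$. By (4), $|q_x|\le CE\rho^2$ on $B_\rho$. Therefore $|\nabla q_x(0)|\le CE\rho$ and $|D^2q_x|\le CE$.

It follows that (3) holds with vector $\nabla q_x(0)$ and constant $CE$. For $|y-x|<\rho$ this comes from (4), and otherwise from the boundedness of $V$. By minimality,
$$M\le C\rho^{-2}+CM\rho^\alpha .$$
Fix $\rho$ with $C\rho^\alpha\le1/2$. If $h\le\rho^2$, we conclude that $M\le C$. If $h>\rho^2$, then $M\le C/h\le C$. ∎

From now on we use (3) and Lemma A.3 with $M\le C$.

**Proof of Theorem 3.5.** Fix $a$ and define the finite quantity
$$N(x)=\ell+\sup_y\frac{g(y,a)}{\langle(y-x)/\ell\rangle^m}.$$
Translate $x$ to $0$ and write $N=N(0)$. For each action $i$, abbreviate $G_i=g^0(\cdot,i)$ and $\Gamma^i=\Gamma_h^{0,i}$. Write $\Gamma_t=\Gamma_t^{0,a}$. All these convolution operators commute.

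*Step 1: an equation for the cost of holding $a$.* Put
$$U=h\sum_{j=0}^{K^2-1}\Gamma_{jh}G_a=V-\Gamma_{\ell^2}V-\ell^2\kappa(0,a),\qquad H_i=\Gamma_{\ell^2}G_i .$$
Lemma A.3 gives $|G_a(y)|\le CN\langle y/\ell\rangle^m$. Hence
$$|U(y)|\le CN\ell^2\langle y/\ell\rangle^m,\qquad|H_a(y)|\le CN\langle y/\ell\rangle^m.\tag{5}$$
By commutation, for every action $i$,
$$h^{-1}(U-\Gamma^iU)=G_i-H_i.\tag{6}$$
Since $\min_ig(y,i)=0$, the function $U$ solves the scheme with rewards
$$f_i=-H_i+G_i-g(\cdot,i).$$

*Step 2: these rewards have small relative oscillation.* Apply $\Gamma_{\ell^2}$ to (6). By (5), $|D^2\Gamma_{\ell^2}U(y)|\le CN\langle y/\ell\rangle^m$, so
$$|H_i(0)-\Gamma_{2\ell^2}G_i(0)|\le CN .$$
As $g\ge0$, Lemma A.3 gives $|G_i(y)|\le G_i(y)+C(|y|+\sqrt h)$. Consequently,
$$\Gamma_{2\ell^2}|G_i|(0)\le|H_i(0)|+CN .$$
For $|y|\le\ell$, the gradient of the kernel of $\Gamma_{\ell^2}$ centered at $y$ is bounded by $C/\ell$ times the kernel of $\Gamma_{2\ell^2}$ centered at $0$. Thus
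$$|\nabla H_i|\le C\ell^{-1}\big(N+|H_i(0)|\big)\quad\text{on }B_\ell.\tag{7}$$
Set $\kappa_i=-H_i(0)$. Using Lemma A.3 and $\ell\le N$, we obtain
$$|f_i(y)-\kappa_i|\le C\,\frac{|y|+\sqrt h}{\ell}\,(N+|\kappa_i|)\quad\text{on }B_\ell .$$

*Step 3: regularity.* Lemma A.2 applies to $U(\ell\,\cdot)/(N\ell^2)$, with step $K^{-2}$ and $\Theta\le C$. Combining it with (5) outside $B_\ell$, we find a quadratic polynomial $q$ such that, for every $\rho\in[\sqrt h,\ell]$ and every $y$,
$$|U-q|(y)\le CN(\rho/\ell)^\alpha\rho^2\langle y/\rho\rangle^m.\tag{8}$$
By (5) and (7), we also have $|H_a(y)-H_a(0)|\le CN(\rho/\ell)\langle y/\rho\rangle^m$.

Since $q-\Gamma^aq$ is constant, (6) with $i=a$ reads
$$G_a=\beta+h^{-1}(I-\Gamma^a)(U-q)+H_a-H_a(0)\tag{9}$$
for a constant $\beta$. Taking $\rho=\sqrt h$ and using Lemma A.3 gives
$$|g(y,a)-\beta|\le CNK^{-\alpha}\langle y/\sqrt h\rangle^m.\tag{10}$$
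This proves the theorem with $N(x)$ in place of $\bar g(x,a)+\ell$.

*Step 4: from the supremum to the average.* Apply $\Gamma_{\rho^2}$ to (9). By (8),
$$|D^2\Gamma_{\rho^2}(U-q)(y)|\le CN(\rho/\ell)^\alpha\langle y/\rho\rangle^m,$$
so $|\Gamma_{\rho^2}G_a(0)-\beta|\le CN(\rho/\ell)^\alpha$. With (10) and Lemma A.3, this yields
$$g(0,a)\le\big(\Gamma_{\rho^2}g(\cdot,a)\big)(0)+C_1(\rho/\ell)^\alpha N$$
for a constant $C_1$ independent of $K$.

Fix $\theta\in(0,1)$ with $C_1\theta^\alpha\le1/2$. Let $K_0=\lceil1/\theta\rceil$ and $\rho=\theta\ell$. The kernel of $\Gamma_{\rho^2}$ is then at most $C\omega_\ell$. Since the center was arbitrary,
$$g(y,a)\le C\bar g(y,a)+\tfrac12N(y)\quad\text{for all }y .$$
The definitions of $N$ and $\omega$ give
$$N(y)\le\Big\langle\frac{y-x}\ell\Big\rangle^mN(x),\qquad\bar g(y,a)\le C\Big\langle\frac{y-x}\ell\Big\rangle^m\bar g(x,a).\tag{11}$$
Therefore $N(x)\le\ell+C\bar g(x,a)+\frac12N(x)$. Hence $N(x)\le C(\bar g(x,a)+\ell)$, as required. ∎

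For a smooth function $w$, put $\mathcal E[w](x,a)=-L^aw(x)-r(x,a)$. Let $w_0$ be the convolution of $V$ with $N(0,hI)$, and let $w_1=\omega_\ell*V$.

**Lemma A.4.** *With $K,\ell,\bar g$ as in Theorem 3.5, we have $|w_0-V|\le C\sqrt h$, $|w_1-V|\le C\ell$, and*
$$|\mathcal E[w_0]-g|\le CK^{-\alpha}(\bar g+\ell),\qquad|\mathcal E[w_1]-\bar g|\le CK^{-1}\bar g+C\ell .$$

*Proof.* Let $w=\zeta*V$ be either mollification, with scale $\rho=\sqrt h$ or $\rho=\ell$ respectively. Since $|V(x)-V(y)|\le C(|x-y|+\sqrt h)$, we have $|w-V|\le C\rho$. By (3),
$$|\nabla w(x)-p_x|\le C\int(|z|^2+h)|\nabla\zeta(z)|\,dz\le C\rho .$$
Fix $x,a$ and put $L_0=\frac12\operatorname{tr}(\Sigma(x,a)D^2)$. It follows that
$$\mathcal E[w](x,a)=-L_0w(x)-\kappa(x,a)+O(\rho).$$

Let $\psi$ have Fourier transform $s/(e^s-1)$, where $s=\frac12\xi\cdot\Sigma(x,a)\xi$. This is a Schwartz function with integral $1$, and its seminorms are bounded uniformly in $x,a$. Put
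$$\psi_h=h^{-d/2}\psi(\cdot/\sqrt h),\qquad\tilde\zeta=\psi_h*\zeta-hL_0\zeta .$$
Then $\int\tilde\zeta=1$. Taking Fourier transforms and using $\big(\frac s{e^s-1}+s\big)(1-e^{-s})=s$, we find
$$-L_0\zeta=h^{-1}(I-\Gamma_h^{x,a})\tilde\zeta .$$
Convolving with $V$ and applying Lemma A.3 gives
$$\mathcal E[w](x,a)=\big(\tilde\zeta*g(\cdot,a)\big)(x)+O(\rho).$$

For the Gaussian mollifier, $\tilde\zeta$ is a Schwartz function at scale $\sqrt h$. Theorem 3.5 and $\sqrt h\le K^{-\alpha}\ell$ then give the first estimate.

For $\zeta=\omega_\ell$, use $|\nabla\omega|+|D^2\omega|\le C\omega$ and $\omega(y-z)\le C\langle z\rangle^m\omega(y)$. These imply $|\tilde\zeta-\omega_\ell|\le CK^{-1}\omega_\ell$. The second estimate follows because $g\ge0$. ∎

**Proof of Theorem 3.1.** For any control, write
$$\mathcal I[\varphi]=\mathbb E_x\int_0^\infty e^{-\lambda t}\varphi(X_t,A_t)\,dt .$$
Both $w_0$ and $w_1$ are bounded and have bounded derivatives. Itô's formula gives $\mathcal I[\mathcal E[w_j]]=w_j(x)-J(x)$.

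Fix an integer constant $K_1\ge K_0$ such that the factor $CK^{-1}$ in Lemma A.4 is at most $1/2$ for $K\ge K_1$. For such $K$,
$$0\le\tfrac12\mathcal I[\bar g]\le V(x)-J(x)+C\ell\le\mathcal R+C\ell.\tag{12}$$
Taking $K=K_1$ and the supremum over controls yields
$$0\le V^*-V\le C\sqrt h.\tag{13}$$
Using $w_0$, Lemma A.4, (12) and (13), we obtain
$$|\mathcal R-\mathcal I[g]|\le C\sqrt h+CK^{-\alpha}(\mathcal I[\bar g]+\ell)\le CK^{-\alpha}(\mathcal R+\ell).$$

It remains to replace $X_t$ by $X_{\tau}$, where $\tau=\tau(t)$. Conditionally on $\mathcal F_\tau$, the action $A_t$ is fixed and the $m$-th moment of $|X_t-X_\tau|/\sqrt h$ is at most $C$. Theorem 3.5 therefore gives
$$\mathbb E\big[|g(X_t,A_t)-g(X_\tau,A_t)|\,\big|\,\mathcal F_\tau\big]\le CK^{-\alpha}\big(\bar g(X_\tau,A_t)+\ell\big).$$
By (11) and Jensen's inequality,
$$\mathbb E[\bar g(X_t,A_t)\mid\mathcal F_\tau]\ge c\,\bar g(X_\tau,A_t)\,\mathbb E\big[\langle(X_t-X_\tau)/\ell\rangle^{-m}\,\big|\,\mathcal F_\tau\big]\ge c\,\bar g(X_\tau,A_t).$$
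Hence $|\mathcal I[g]-\mathcal G|\le CK^{-\alpha}(\mathcal I[\bar g]+\ell)$. Altogether,
$$|\mathcal R-\mathcal G|\le CK^{-\alpha}(\mathcal R+K\sqrt h).$$
Choose $K=K_1+\lceil\mathcal R/\sqrt h\rceil$ to obtain the first claim. The second follows from Young's inequality. ∎

Corollary 3.2 is the case $\tau(t)=h'\lfloor t/h'\rfloor$ and $A_t=\pi(X_{\tau(t)})$.

**Proof of Corollary 3.4.** Let $h\to0$ in Theorem 3.3, using (13). At every point, $V^*$ has a quadratic approximation with bounded coefficients and error $C|y|^{2+\alpha}$. Thus $V^*\in C^{2,\alpha}$.

Put $\rho=h^{1/(4+2\alpha)}$. On $B_\rho$, the polynomial $q_x$ differs from the Taylor polynomial of $V^*$ at $x$ by at most $C(\rho^{2+\alpha}+\sqrt h)\le C\rho^{2+\alpha}$. Their coefficients therefore differ by at most $C\rho^\alpha$.

By (3) and (4), $|p_x-\nabla q_x(0)|\le C\sqrt h$. Lemma A.3 and (4) then give
$$g(x,a)=-\tfrac12\operatorname{tr}\big(\Sigma(x,a)D^2q_x\big)-b(x,a)\cdot\nabla q_x(0)+\lambda V(x)-r(x,a)+O(h^{\alpha/2}).$$
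The claim follows. ∎

### A.4 Proofs of Section 4

**Proof of Theorem 4.1.** *Upper bound.* Let $\|\varphi\|_*=\sup_z\|\varphi\|_{L^d(B_1(z))}$. Apply (E3) between successive exits from unit balls centered at the previous exit point. Each exit takes at least a fixed positive time with conditional probability at least $1/2$. Summing the resulting geometric series gives
$$\mathbb E_x\int_0^\infty e^{-\lambda t}\varphi(X_t)\,dt\le C\|\varphi\|_*\qquad\text{for }\varphi\ge0.\tag{14}$$

Now put $\varphi(x)=g_h(x,\pi(x))$. Greediness gives $\|\varphi\|_*\le2\varepsilon/h$, and Lemma A.3 gives $\varphi\le C$. Let $t_j=jh'$, and let $n_s$ be the $N(0,sI)$ density. By (E2), there is a constant $C_2$ such that
$$\mathbb E\varphi(X_{t_{j+1}})\le C\,\mathbb E(n_{C_2h'}*\varphi)(X_{t_j}).$$
For $t\in[t_j,t_{j+1}]$, the event $|X_t-X_{t_j}|\le C\sqrt{h'}$ has conditional probability at least $1/2$. On this event,
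$$n_{C_2h'}(\cdot-X_{t_j})\le C\,n_{2C_2h'}(\cdot-X_t).$$
Thus $\mathbb E\varphi(X_{t_{j+1}})\le C\,\mathbb E\tilde\varphi(X_t)$, where $\tilde\varphi=n_{2C_2h'}*\varphi$ satisfies $\|\tilde\varphi\|_*\le\|\varphi\|_*$.

The first interval contributes at most $Ch'$ to $\mathcal G$. Summing over the others and using (14) gives $\mathcal G\le Ch'+C\varepsilon/h$. Theorem 3.1 and the trivial bound $\mathcal R\le2\Lambda/\lambda$ complete the upper bound.

*Lower bound.* Take $b=0$, $\sigma=I$, $\mathcal A=\{0,1\}$ and $r(\cdot,0)=0$. First let
$$r(x,1)=\frac{\sqrt h}4\Big(\frac12+\cos\frac{4x_1}{\sqrt h}\Big),\qquad\widehat Q=Q_h^* .$$
The actions have the same dynamics, and the heat semigroup damps the cosine by $e^{-8s/h}$. Since $\lambda h\le1$,
$$Q_h^*(x,1)-Q_h^*(x,0)\ge\frac{h^{3/2}}4\Big(\frac1{2e}-\frac18\Big)>0 .$$
The greedy policy therefore always plays $1$. At any execution step its loss is $\mathbb E_x\int_0^\infty e^{-\lambda t}r(X_t,1)^-dt$. For $t\ge1$, the phase $4X_{t,1}/\sqrt h$ modulo $2\pi$ has a density bounded below by an absolute constant. The loss is thus at least $c\sqrt h$.

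Second, let $r(\cdot,1)=-\delta$ with $\delta=\min\{1,\varepsilon/(2h|B_1|^{1/d})\}$. Obtain $\widehat Q$ by adding $2\delta h$ to $Q_h^*(\cdot,1)$. Its error is at most $\varepsilon$, and its greedy policy loses $\delta/\lambda$. The worse of the two examples gives the claim. ∎

### A.5 Proofs of Section 5

**Proof of Theorem 5.1(a).** Let $\dot x=a\in\{-1,0,1\}$, with
$$r(x,\pm1)=-\frac1{8\lambda},\qquad r(x,0)=\Big(\frac h2-\Big||x|-\frac{3h}4\Big|\Big)^+ .$$
Then $0\le V_h^*\le V^*\le h/(2\lambda)$.

Fix $x\in[0,h/4]$. At step $h$ the decision states lie in $x+h\mathbb Z$. Resting pays $h/4+x$ at $x-h$, pays $h/4-x$ at $x+h$, and pays nothing at the other points of this lattice. Moving left once and then resting earns at least
$$-\frac h{8\lambda}+e^{-\lambda h}\frac h{4\lambda}>0 .$$
Resting at $x$ only postpones a positive return, so it is not greedy. If $x>0$, then $V_h^*(x+h)<(h/4+x)/\lambda=V_h^*(x-h)$, so moving right is not greedy either.

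By symmetry, every greedy policy moves towards $0$ when $0<|x|\le h/4$, and moves in one of the two directions at $0$. With $h'\le h/4$, the trajectory from $0$ never leaves $[-h/4,h/4]$ and never rests. Its return is $-1/(8\lambda^2)$. ∎

**Proof of Theorem 5.1(b).** Under any open-loop control, the derivative of the flow in the initial state is bounded by $e^{\Lambda t}$ and is $e^{2\Lambda t}$-Lipschitz. As $\lambda>2\Lambda$, open-loop returns have uniformly bounded and uniformly Lipschitz gradients. The function $V_h^*$ is a supremum of such returns.

Fix $x,a$ and let $G(t)=T_t^aV_h^*(x)$. This is a supremum of functions with uniformly Lipschitz derivatives, so $G(t)+Ct^2$ is convex. The Bellman equation gives $G(t+h)\le G(t)$ for all $t\ge0$.

For $0<s\le h$, convexity and $G(h)\le G(0)$ imply $G(s)\le G(0)+Csh$. That is, $T_s^aV_h^*\le V_h^*+Csh$ for every $a$. Iterating gives $V_s^*\le V_h^*+Ch$. Letting $s\to0$ and approximating controls by piecewise constant ones, we obtain $V^*\le V_h^*+Ch$.

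If $a$ is greedy at $x$, then $G(h)=G(0)$. Convexity now gives
$$G(h')\ge G(h+h')\ge G(0)-Ch'h .$$
Thus $T_{h'}^{\pi(x)}V_h^*(x)\ge V_h^*(x)-Ch'h$ for every $x$. Iterating gives $V^\pi_{h'}\ge V_h^*-Ch$. ∎

**Proof of Theorem 5.1(c).** The functions $Q_h^*(\cdot,\pm1)$ are $1/\lambda$-Lipschitz and agree at $0$ by symmetry. Set
$$\widehat Q(x,a)=Q_h^*(x,a)+\varepsilon\,\mathbf 1\{a=-\operatorname{sgn}x\},\qquad\operatorname{sgn}0=1 .$$
For $|x|<\lambda\varepsilon/2$, the greedy action is $-\operatorname{sgn}x$. If $h'<\lambda\varepsilon/2$, the trajectory from $0$ stays in $[-h',0]$. Its return tends to $-1/\lambda$ as $h'\to0$. Holding action $1$ forever earns $-\lambda/(1+\lambda^2)$, and the difference is $1/(\lambda(1+\lambda^2))$. ∎
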